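# A Short Convergence Proof for Neurodynamic Approaches to L₁-Minimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— Zhao, Liao, He, and Tang stated that an augmented Lagrangian neurodynamic approach to L₁-minimization is stable and converges to an optimal solution from every initial state. This article gives a short proof for an arbitrary sensing matrix and any observation vector in its range. After a linear change of variables, two elementary identities show that the flow does not increase distances and has square-integrable velocity. Neither Bregman divergence estimates nor an invariance principle is needed. The same identities give an $o(t^{-1/2})$ bound on the optimality residual. The method also covers their derivative feedback approach and, on connected undirected graphs, their column-partitioned collective approach. An explicit example shows that their row-partitioned approach need not converge, and one added local term restores convergence on such graphs.**

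***Index Terms*— Global convergence, L₁-minimization, neurodynamic approaches, nonexpansive flows, sparse signal reconstruction.**

## I. Introduction

A standard way to reconstruct a sparse signal from linear measurements is to solve the basis pursuit problem [2]

$$\min\ \|x\|_1,\quad \text{s.t. } Ax=b \tag{1}$$

where $A\in R^{m\times n}$ and $b\in R^m$. We assume throughout that (1) is feasible. No rank, uniqueness, or restricted isometry condition is imposed.

A neurodynamic approach to (1) is a differential equation whose output should tend to a minimizer. Zhao *et al.* [1] study two centralized and two collective approaches. Their main result [1, Th. 1] is the stability and global convergence of the first centralized one, system (5) below.

### A. Centralized Neurodynamic Approaches

System (5) goes back to Feng *et al.* [3], who proved local convergence. Wang *et al.* [4, eq. (15)] describe its global convergence as hard to prove and turn to a derivative feedback system, (6) below. The global argument for (5) in [1] first establishes three properties of a Bregman divergence. It then builds a nonquadratic Lyapunov function, applies LaSalle's invariance principle, and recenters the function at a limit point. Two of these steps require more justification than is given there (see Remark 2).

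The closest general theory is that of Goldsztajn and Paganini [5]. They show that a proximally regularized Lagrangian is smooth and that its saddle flow converges without strict convexity. You and Mallada [6] treat that flow through LaSalle's principle and an observability condition. Our change of variables turns (5) into a flow of this type, a connection that we have not seen recorded. The qualitative convergence of such flows is therefore not new. What we add is the reduction and a direct proof that uses none of this theory.

The individual devices also have precedents. Niederländer [7] bases his analysis of the Arrow–Hurwicz system on an identity for the Lagrangian along trajectories, and (10) below is an identity of that kind. Deducing convergence from square-integrable velocity and decreasing distances is classical; compare Antipin [8]. For a damped LASSO flow, Saoud [9] avoids invariance arguments by using a Bregman remainder, a cross term, and uniform continuity.

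### B. Collective Neurodynamic Approaches

In the collective approaches of [1], each agent holds some rows or some columns of $A$. The column version uses derivative feedback, which Zeng *et al.* [10] had applied to extended monotropic problems. In [1], each version is analyzed with a further Bregman-type Lyapunov function.

The contributions of this article are the following.

1) We prove [1, Th. 1], including stability and convergence of the whole state, from one substitution and two identities (Theorem 1). A residual rate follows (Corollary 1).
2) The same steps prove [1, Ths. 2 and 6], the latter after an evident misprint is corrected (Theorems 2 and 4).
3) We show that [1, Th. 4], on the row-partitioned approach, is false as stated (Example 1), and we prove a corrected version (Theorem 3).

Section II collects elementary facts. Sections III and IV treat the centralized and collective approaches. Section V gives the counterexample, and Section VI concludes.

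## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $1_h$ for the all-ones vector in $R^h$, and $\otimes$ for the Kronecker product. The symbol $\Delta$ denotes the difference between the values of a quantity at two states.

### A. Projection Operator

Let $\Omega=[-1,1]^n$. For $w\in R^n$, we always write

$$p=P_\Omega(w),\qquad x=w-p.$$

Thus $p_i$ is $w_i$ clipped to $[-1,1]$, and $x_i=\operatorname{sign}(w_i)\max\{|w_i|-1,0\}$. Both are nondecreasing, 1-Lipschitz functions of $w_i$. In particular,

$$\Delta x^T\Delta p\ge 0. \tag{2}$$

The function $\frac12\max\{|w_i|-1,0\}^2$ has the continuous derivative $x_i$, so

$$\nabla_w\tfrac12\|x\|^2=x. \tag{3}$$

### B. Optimality Condition

The pairs $(x,p)$ obtained in this way are exactly those with $p\in\Omega$ and $p_i=\operatorname{sign}(x_i)$ whenever $x_i\ne0$. Equivalently, they are the pairs with $p\in\partial\|x\|_1$, and one recovers $w$ as $x+p$.

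We use the Lagrange multiplier rule [11, Sec. 28]: a point $x$ minimizes a finite convex function $f$ subject to $Ax=b$ if and only if $Ax=b$ and $-A^T\lambda\in\partial f(x)$ for some $\lambda$. Problem (1) is feasible and coercive, so it has a minimizer. Hence the system

$$p+A^T\lambda=0,\qquad Ax=b \tag{4}$$

has a solution $(w,\lambda)$, and the outputs $x$ of its solutions are exactly the minimizers of (1).

### C. Graph Laplacian

In Sections IV and V, the agents form a connected undirected graph with positive edge weights. For $h$ agents, its Laplacian $L_h$ is symmetric and positive semidefinite, with kernel spanned by $1_h$. Thus the kernel of $L_h\otimes I$ consists of the vectors with equal blocks, and its range consists of the vectors whose blocks sum to zero.

## III. Centralized Neurodynamic Approaches for Problem (1)

The augmented Lagrangian approach [1, eq. (8)] is

$$\dot w=-p-A^T\lambda-A^T(Ax-b),\qquad \dot\lambda=Ax-b \tag{5}$$

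and the derivative feedback approach [1, eq. (9)] is

$$\dot w=-p-A^T\lambda,\qquad \dot\lambda=Ax-b+A\dot w. \tag{6}$$

Every system in this article has a globally Lipschitz vector field, so each initial state determines a unique $C^1$ solution on $[0,\infty)$. The equilibria of both (5) and (6) are the solutions of (4). In particular, equilibria exist and their outputs are optimal.

### A. Augmented Lagrangian Approach

*Theorem 1:* Let (1) be feasible. Every solution of (5) converges to an equilibrium, and its output $x(t)$ converges to an optimal solution of (1). Moreover, for every equilibrium $(w^*,\lambda^*)$ and all $t\ge0$,

$$\|(w,\lambda)(t)-(w^*,\lambda^*)\|\le(1+\|A\|)^2\,\|(w,\lambda)(0)-(w^*,\lambda^*)\|. \tag{7}$$

*Proof:* Put $v=w+A^T\lambda$ and $z=(v,\lambda)$. Then (5) becomes

$$\dot v=-p-A^T\lambda=x-v,\qquad \dot\lambda=Ax-b. \tag{8}$$

*Step 1 (distances do not increase).* For any two solutions, (8) and (2) give

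$$\begin{aligned}
\frac{d}{dt}\tfrac12\|\Delta z\|^2&=\Delta v^T\Delta\dot v+\Delta x^TA^T\Delta\lambda\\
&=(\Delta x-\Delta\dot v)^T\Delta\dot v-\Delta x^T(\Delta\dot v+\Delta p)\\
&\le-\|\Delta\dot v\|^2.
\end{aligned} \tag{9}$$

Take the second solution to be any equilibrium $z^*$. Then $\|z(t)-z^*\|$ is nonincreasing, so $z$ is bounded, and $2\int_0^\infty\|\dot v\|^2dt\le\|z(0)-z^*\|^2$. The linear map $(w,\lambda)\mapsto z$ and its inverse have norm at most $1+\|A\|$, which gives (7).

*Step 2 (the velocity is square integrable).* Let $H=\frac12\|v\|^2-\frac12\|x\|^2-b^T\lambda$. By (3) and (8),

$$\dot H=v^T\dot v-x^T(\dot v-A^T\dot\lambda)-b^T\dot\lambda=\|\dot\lambda\|^2-\|\dot v\|^2. \tag{10}$$

Thus $\|\dot z\|^2=2\|\dot v\|^2+\dot H$, and

$$\int_0^t\|\dot z\|^2ds\le\|z(0)-z^*\|^2+H(t)-H(0). \tag{11}$$

The right side is bounded because $z$ is bounded.

*Step 3 (convergence).* By Step 2, there are times $t_k\to\infty$ with $\dot z(t_k)\to0$. Along a subsequence, $z(t_k)$ tends to a point $\hat z$, which is an equilibrium because the vector field is continuous. By Step 1, $\|z(t)-\hat z\|$ is nonincreasing, so it tends to zero. Hence $(w,\lambda)$ converges to a solution of (4), and $x$ converges to a minimizer of (1). ■

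*Remark 1:* Theorem 1 shows that every equilibrium is Lyapunov stable and that the equilibrium set is globally asymptotically stable. The right side of (7) also bounds $\|x(t)-x^*\|$. If the equilibrium is unique, it is globally asymptotically stable in the classical sense. Without uniqueness, no single equilibrium can attract all states, so this is the meaning that [1, Th. 1] must have. For example, $A=(1\ \ 1)$ and $b=1$ give a segment of equilibria.

*Remark 2:* Up to a constant, the Lyapunov function $V_1$ of [1, eq. (22)] equals $\frac12\|z-z^*\|^2-H$. Working with this difference alone causes two difficulties.

1) $V_1$ is not positive definite in general. It remains zero when a coordinate $w_i$ with $|w_i^*|<1$ is moved within $[-1,1]$.
2) $\dot V_1$ vanishes at $(w^*,\lambda)$ for every $\lambda$. Identifying the invariant set in LaSalle's principle therefore takes a further argument.

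Separating the two terms removes both difficulties. The first term is a squared distance, and the only property needed of the second, besides (10), is boundedness.

One can also check that $H=\min_y\{\|y\|_1+\lambda^T(Ay-b)+\frac12\|y-v\|^2\}$, which is the regularized Lagrangian of [5]. The proof uses neither this representation nor its saddle properties.

*Corollary 1:* Let (1) be feasible. Along any solution of (5), the squared residual $\rho=\|p+A^T\lambda\|^2+\|Ax-b\|^2$ of (4) is nonincreasing and is $o(1/t)$. For every equilibrium $z^*$ with output $x^*$,

$$t\rho(t)\le\|z(0)-z^*\|^2+\|x^*\|_1-H(0). \tag{12}$$

*Proof:* We use the standard time-shift argument for nonexpansive flows [12]. By (9), $\|z(t+\varepsilon)-z(t)\|/\varepsilon$ is nonincreasing in $t$. Letting $\varepsilon\downarrow0$ shows that $\rho=\|\dot z\|^2$ is nonincreasing. Hence $t\rho(t)\le2\int_{t/2}^t\rho\,ds\to0$, and also $t\rho(t)\le\int_0^\infty\rho\,ds$.

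At the limiting equilibrium, $\hat v=\hat x$, so

$$H(t)\to-b^T\hat\lambda=\hat x^T\hat p=\|\hat x\|_1=\|x^*\|_1.$$

Now (12) follows from (11). ■

### B. Derivative Feedback Approach

For (6), no substitution is needed. The distance computation below appears, with one solution at equilibrium, in [4, eq. (31)] and in [1]. Both papers assert that the derivative is strictly negative away from equilibrium. However, it can vanish where $\dot w=0$ and $Ax\ne b$. An analog of Step 2 completes the argument.

*Theorem 2:* Let (1) be feasible. Along every solution of (6), the distance to each equilibrium is nonincreasing. The state converges to an equilibrium, and $x(t)$ converges to an optimal solution of (1).

*Proof:* Since $A^T\Delta\lambda=-(\Delta\dot w+\Delta p)$,

$$\begin{aligned}
\frac{d}{dt}\tfrac12\big(\|\Delta w\|^2+\|\Delta\lambda\|^2\big)
&=(\Delta x+\Delta p)^T\Delta\dot w-(\Delta\dot w+\Delta p)^T(\Delta x+\Delta\dot w)\\
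&=-\|\Delta\dot w\|^2-\Delta x^T\Delta p.
\end{aligned} \tag{13}$$

By (2), distances to equilibria are nonincreasing, the state is bounded, and $\dot w$ is square integrable.

The output is locally Lipschitz in time, with $\|\dot x\|\le\|\dot w\|$ almost everywhere. For fixed $t$, the function $s\mapsto\|x(s)\|_1-p(t)^Tx(s)$ is nonnegative and vanishes at $s=t$. Therefore $\frac{d}{dt}\|x\|_1=p^T\dot x$ almost everywhere.

Put $r=Ax-b=\dot\lambda-A\dot w$. The Lagrangian $\ell=\|x\|_1+\lambda^Tr$ is bounded and locally Lipschitz in time, and almost everywhere

$$\dot\ell=r^T\dot\lambda-\dot w^T\dot x\ge\tfrac12\|\dot\lambda\|^2-\tfrac12\|A\dot w\|^2-\|\dot w\|^2.$$

Integration shows that $\dot\lambda$ is square integrable. Step 3 of Theorem 1 now applies to $(w,\lambda)$. ■

## IV. Collective Neurodynamic Approaches for Problem (1)

### A. Row Decomposition

Split $A$ into row blocks $A_1,\dots,A_h$, and let $C=\operatorname{diag}(A_1,\dots,A_h)$ and $L=L_h\otimes I_n$. Now $w$, $p$, and $x$ have $h$ blocks in $R^n$, and $\Omega=[-1,1]^{hn}$. The approach [1, eq. (27)] is

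$$\dot w=-p-C^T\lambda-L(u+\dot u),\qquad \dot\lambda=Cx-b,\qquad \dot u=Lx. \tag{14}$$

Example 1 below shows that its output can oscillate forever. We therefore add the term $-C^T\dot\lambda$, which each agent computes from its own data:

$$\dot w=-p-C^T(\lambda+\dot\lambda)-L(u+\dot u),\qquad \dot\lambda=Cx-b,\qquad \dot u=Lx. \tag{15}$$

*Theorem 3:* Let (1) be feasible, and let the graph be undirected and connected. Every equilibrium of (15) is Lyapunov stable, and every solution converges to an equilibrium. The outputs of all agents converge to the same optimal solution of (1).

*Proof:* System (15) is (5) for the constraints $Cx=b$ and $Lx=0$, with multiplier $(\lambda,u)$. These constraints say that $x=1_h\otimes\xi$ with $A\xi=b$, in which case $\|x\|_1=h\|\xi\|_1$. Apply Theorem 1. ■

### B. Column Decomposition

Split $A$ into column blocks $A^{(1)},\dots,A^{(g)}$. Let $B=\operatorname{diag}(A^{(1)},\dots,A^{(g)})$, $c=1_g\otimes(b/g)$, and $L=L_g\otimes I_m$. With $w\in R^n$ and $\lambda,u\in R^{mg}$, the approach [1, eq. (37)] is

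$$\dot w=-p-B^T\lambda,\qquad \dot\lambda=Bx-c-L(u+\lambda)+B\dot w,\qquad \dot u=L\lambda. \tag{16}$$

The printed version thresholds the multiplier instead of $w$ in the second equation, which is dimensionally inconsistent. We use the form that is analyzed in [1, eqs. (39), (40), and (42)].

*Theorem 4:* Let (1) be feasible, and let the graph be undirected and connected. Along every solution of (16), the distance to each equilibrium is nonincreasing. The state converges to an equilibrium, and $x(t)$ converges to an optimal solution of (1).

*Proof:* The equilibrium equations are $L\lambda=0$, $p+B^T\lambda=0$, and $Bx-c=Lu$. The first two say that $\lambda=1_g\otimes\mu$ with $p+A^T\mu=0$. The third is solvable for $u$ exactly when the blocks of $Bx-c$ sum to zero, that is, when $Ax=b$. By (4), equilibria exist and have optimal outputs.

Take differences from an equilibrium and compute as in (13), with $B$ in place of $A$. The terms $\pm\Delta\lambda^TL\Delta u$ cancel, leaving

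$$\frac{d}{dt}\tfrac12\|\Delta(w,\lambda,u)\|^2=-\|\dot w\|^2-\Delta x^T\Delta p-\lambda^TL\lambda.$$

Thus distances to equilibria are nonincreasing and the state is bounded. Since $\|\dot u\|^2\le\|L\|\,\lambda^TL\lambda$, both $\dot w$ and $\dot u$ are square integrable.

Put $r=Bx-c-Lu=\dot\lambda-(B\dot w-\dot u)$ and $\ell=\|x\|_1+\lambda^Tr$. As in Theorem 2, almost everywhere

$$\begin{aligned}
\dot\ell&=r^T\dot\lambda-\dot w^T\dot x-\|\dot u\|^2\\
&\ge\tfrac12\|\dot\lambda\|^2-\tfrac12\|B\dot w-\dot u\|^2-\|\dot w\|^2-\|\dot u\|^2.
\end{aligned}$$

Since $\ell$ is bounded, $\dot\lambda$ is square integrable. Step 3 of Theorem 1 applies to $(w,\lambda,u)$. ■

## V. An Explicit Example

The following exact solution contradicts [1, Th. 4] and shows that the term added in (15) cannot be dropped in general.

*Example 1:* Take $m=h=9$, $n=10$, any connected undirected graph on nine agents, and

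$$A=\big[\tfrac13 1_9\ \ I_9\big],\qquad b=\tfrac13 1_9.$$

Number the columns $0,\dots,9$, and give row $k$ to agent $k$. The feasible points of (1) are $(s,\frac{1-s}{3}1_9)$, with objective value $|s|+3|1-s|$. The unique minimizer is therefore the 1-sparse vector $e_0=(1,0,\dots,0)^T$.

The matrix has full row rank, unit columns, and coherence $1/3$. Its restricted isometry constant of order two is thus $1/3<\sqrt2-1$, so the recovery condition of [13] quoted in [1] holds.

Write $w_{k,j}$ for coordinate $j$ of agent $k$, and $\delta_{kj}$ for the Kronecker symbol. Below, $1\le j,k\le9$. Choose a constant $u$ with

$$(Lu)_{k,0}=0,\qquad (Lu)_{k,j}=3\delta_{kj}-\tfrac13.$$

Such a $u$ exists because these values sum to zero over $k$. Let $q$ solve $\dot q=-q-\frac12\sin\frac t3$ with $q(0)=0$, so that $|q|\le\frac12$. Define

$$\lambda_k=-3+\tfrac12\sin\tfrac t3,\qquad w_{k,0}=2+\tfrac12\cos\tfrac t3,\qquad w_{k,j}=\tfrac13+\delta_{kj}q.$$

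Then $w_{k,0}>1$ and $|w_{k,j}|<1$. Hence $p_{k,0}=1$, $p_{k,j}=w_{k,j}$, and every agent has the output

$$x_k(t)=\big(1+\tfrac12\cos\tfrac t3\big)e_0.$$

In particular, $Lx=0=\dot u$. The remaining equations of (14) hold because

$$\begin{aligned}
\dot\lambda_k&=\tfrac16\cos\tfrac t3=\tfrac13x_{k,0}+x_{k,k}-\tfrac13,\\
\dot w_{k,0}&=-\tfrac16\sin\tfrac t3=-p_{k,0}-\tfrac13\lambda_k,\\
\dot w_{k,j}&=\delta_{kj}\big(-q-\tfrac12\sin\tfrac t3\big)=-p_{k,j}-\delta_{kj}\lambda_k-(Lu)_{k,j}.
\end{aligned}$$

This is a solution of (14) whose output does not converge. If $\Omega$ is instead taken to be $[-1/h,1/h]^{hn}$, to match the factor $1/h$ in [1, eq. (26)], dividing $b$ and all states by $h$ gives the same conclusion.

## VI. Conclusion

In the variables $(w+A^T\lambda,\lambda)$, the augmented Lagrangian neurodynamic approach does not increase distances, and one further identity makes its velocity square integrable. For every feasible L₁-minimization problem, these two facts give stability, global convergence, and a residual rate. The same scheme handles the derivative feedback approach and, on connected undirected graphs, the column-partitioned approach. The row-partitioned approach can oscillate, but with one added local term it becomes a special case of the main theorem.
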